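\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\GK}{\mathbb{G}_K}

\title{\LARGE Consensus with Output Saturations on Cut-Balanced Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard consensus algorithm for $N$ single integrators whose outputs saturate on intervals with a common interior point. The graph is directed and time-varying. Its weights are locally integrable and cut-balanced with ratio $K\ge1$, and its integral graph is strongly connected. No weighted average of the states need be conserved. We prove that every solution converges, and we bound the speed. For identical intervals, we find exactly the initial states that lead to consensus on all such graphs. For arbitrary intervals, we give a sufficient and a necessary initial condition, both with the constant $K^{N^2-3}$. For $K=1$ they coincide and extend the average criterion of Lim and Ahn. When asymmetric intervals are allowed, the constant is optimal in the necessary condition and in each one-sided half of the sufficient condition. We also characterize the graphs on which a given positively weighted average decides consensus from every starting time. On those graphs the criterion extends to vector agents that saturate on closed convex sets with a common interior point.
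\end{abstract}

\section{INTRODUCTION}

Vehicles and sensors in a network often have to agree on a quantity that each of them measures with a device of limited range. With states $x_i$ and measured outputs $y_i$, the standard consensus algorithm \cite{OM} is
\begin{align}\label{intro_sys}
\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i),\qquad i\in\mathcal V:=\{1,\dots,N\}.
\end{align}
If $y_i$ is $x_i$ clipped to $[-s_i,s_i]$, the outputs can agree while the states do not. One therefore asks which initial states lead to consensus.

Lim and Ahn \cite{LA} showed that, apart from states already in agreement, these are the states with
\begin{align}\label{LA_crit}
\frac1N\Big|\sum_{i=1}^Nx_i(t_0)\Big|\le\min_i s_i .
\end{align}
Their theorem covers connected undirected graphs and integrally connected time-varying undirected graphs. With a weighted average, it also covers fixed strongly connected digraphs. For unequal levels on a time-varying graph, their proof takes the nonzero weights in a fixed interval $[\alpha_{\min},\alpha_{\max}]$ and the levels pairwise distinct. They list three open issues: time-varying directed graphs, saturations that do not act componentwise, and the speed of convergence.

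Initial conditions for directed networks with heterogeneous output saturation were also studied by Wang and Sun \cite{WS}. Yi et al.\ \cite{Yi} treat componentwise nonlinear outputs and event-triggered communication on fixed digraphs with a spanning tree. To our knowledge, the available criteria all rest on a conserved weighted average, which a time-varying digraph generally lacks. Interval consensus \cite{Fon} is a different model, in which each agent uses its own unsaturated state.

For the linear algorithm, Hendrickx and Tsitsiklis \cite{HT} proved convergence under \emph{cut balance}: the weights crossing any cut in the two directions differ by at most a factor $K$. Their Lyapunov functions weight the $k$th ranked state by $K^{-k}$, and we build on this idea. It adapts directly to identical saturations. With unequal saturations it fails, because a larger state can have a smaller output. A state can then leave the convex hull of the initial states, so \eqref{intro_sys} cannot be rewritten as linear averaging with state-dependent weights. Our main tool is a potential whose weights depend on the rank of each output and jump by a prescribed power of $K$ at every saturation level.

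The first three contributions below concern cut-balanced graphs with a strongly connected integral graph.

First, every solution converges (Theorem~\ref{th_conv}). For homogeneous agents, two ordered weighted averages of the initial state determine exactly whether consensus occurs on all, some or none of these graphs (Theorem~\ref{th_homo}).

Second, for heterogeneous agents, the domain of attraction lies between two explicit sets defined by the constant $\Gamma=K^{N^2-3}$ (Theorem~\ref{th_main}). For $K=1$ and symmetric intervals both sets are given by \eqref{LA_crit}. That criterion thus holds on time-varying balanced digraphs, with no bounds on the weights and with repeated levels. For all $N\ge2$ and $K>1$, the constant is optimal in each of the one-sided tests that define the two sets (Theorem~\ref{th_sharp}). This exact optimality uses asymmetric intervals. For symmetric intervals we show that the best exponent lies between $(N-1)^2$ and $N^2-3$.

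Third, convergence is geometric in the accumulated connectivity, at a rate that depends only on $N$ and $K$, after a transient that is linear in the size of the initial state (Theorem~\ref{th_rate}).

Fourth, among all time-varying digraphs, we identify those on which a given positively weighted average decides consensus from every starting time (Theorem~\ref{th_slab}). On them we extend the criterion to vector agents with convex saturation sets (Theorem~\ref{th_vec}).

Section~\ref{sec_pre} states the problem. Section~\ref{sec_conv} constructs the potential, and Section~\ref{sec_tv} derives the consensus conditions. Section~\ref{sec_ext} treats the speed of convergence and vector agents. Examples and conclusions follow in Sections~\ref{sec_ex} and~\ref{sec_con}. The optimality of $\Gamma$ is proved in the Appendix.

\section{Problem statement and preliminaries}\label{sec_pre}

\subsection{Graph Theory}

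Throughout, $N\ge2$. A time-varying digraph $\mathcal G$ is a family of locally integrable weights $\alpha_{ij}:[0,\infty)\to[0,\infty)$ with $\alpha_{ii}=0$. Its Laplacian is defined by $(L(t)y)_i=\sum_j\alpha_{ij}(t)(y_i-y_j)$. For $S\subseteq\mathcal V$, put $\alpha(S,S^c)=\sum_{i\in S,\,j\notin S}\alpha_{ij}$.

\begin{definition}(Integral graph \cite{Cao})
The integral graph of $\mathcal G$ has the edge $(i,j)$ when $\int_0^\infty\alpha_{ij}\,dt=\infty$.
\end{definition}

\begin{definition}(Cut balance \cite{HT})
Let $K\ge1$. The graph is $K$-cut-balanced if $\alpha(S^c,S)\le K\alpha(S,S^c)$ for every $S\subseteq\mathcal V$ and almost every $t$. The class of $K$-cut-balanced graphs with a strongly connected integral graph is denoted by $\GK$.
\end{definition}

Undirected and weight-balanced graphs have $K=1$. A graph with $\alpha_{ij}\le K\alpha_{ji}$ for all $i,j$ is $K$-cut-balanced. If $p^TL(t)=0$ for a positive vector $p$, the weights $p_i\alpha_{ij}$ are balanced, so one can take $K=\max_ip_i/\min_ip_i$ \cite[Proposition 1]{HT}.

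For distinct agents $i_0,\dots,i_m$ and $\theta\in[1/K,K]$, let $\Pi_\theta(i_0,\dots,i_m)$ be the fixed path whose only nonzero weights are $\alpha_{i_ki_{k+1}}=1$ and $\alpha_{i_{k+1}i_k}=\theta$, $0\le k<m$. It is $K$-cut-balanced. On this path, \eqref{intro_sys} leaves the other agents at rest and satisfies
\begin{align}\label{path}
\frac{d}{dt}\sum_{k=0}^m\theta^{-k}x_{i_k}=0 .
\end{align}

\subsection{Problem Formulation}

We consider
\begin{align}\label{sys}
\dot x=-L(t)y,\qquad y_i=\sat_i(x_i):=\min\{\max\{x_i,l_i\},u_i\},\qquad x(t_0)=x^0,
\end{align}
under the standing assumption
\[
l:=\max_il_i<u:=\min_iu_i .
\]
The numbers $l_i,u_i$ are called the levels. The model of \cite{LA} has $u_i=-l_i=s_i$. The agents are homogeneous if all intervals equal $[l,u]$.

The vector field is Lipschitz in $x$ with a locally integrable constant. Hence Carath\'eodory solutions exist, are unique in both time directions, and depend continuously on $x^0$. The \emph{reflection} $x\mapsto-x$ gives a system of the same form on the same graph, with intervals $[-u_i,-l_i]$.

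\begin{definition}\label{def_cons}
Consensus is achieved if $x(t)\to c\one$ for some $c\in[l,u]$, called the decision value. The domain of attraction $\mathcal X(t_0)$ is the set of all $x^0$ for which this happens.
\end{definition}

Remark~\ref{rem_def} shows that, on $\GK$, requiring $c\in[l,u]$ excludes only constant solutions. Failure of consensus will be described by the sets
\[
\Omega^+=\{x: x\ge u\one,\ x\ne u\one\},\qquad \Omega^-=\{x: x\le l\one,\ x\ne l\one\},
\]
where inequalities are componentwise.

We write $a^+=\max\{a,0\}$, and $z_{(1)}\ge\dots\ge z_{(N)}$ for the sorted entries of a vector $z$. Sorting is a Lipschitz map. We use the standard fact that two locally absolutely continuous functions have equal derivatives at almost every time at which they are equal. In particular, if $z(t)$ is locally absolutely continuous, then for almost every $t$,
\begin{align}\label{ties}
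z_{(k)}(t)=z_i(t)\quad\Longrightarrow\quad\dot z_{(k)}(t)=\dot z_i(t).
\end{align}

\section{Attractivity of Equilibria}\label{sec_conv}

In this section the graph is $K$-cut-balanced. Along a solution, let
\[
S_\mu=\{i:y_i>\mu\},\qquad A_\mu=\alpha(S_\mu,S_\mu^c),\qquad B_\mu=\alpha(S_\mu^c,S_\mu).
\]
The first lemma is the inequality behind \cite[Lemma 2]{HT}, with a remainder term retained.

\begin{lemma}\label{lem_cut}
For almost every $t$, the following hold for all $g\in[0,\infty)^N$.

(a) Let $\kappa\ge K$. If $g_i\ge\kappa g_j$ whenever $y_i>y_j$, then
\[
g^T\dot x\le-\Big(1-\frac K\kappa\Big)\int_{\R}A_\mu\min_{i\in S_\mu}g_i\,d\mu\le0,
\]
where the integrand is zero if $S_\mu$ is empty.

(b) If $Kg_i\le g_j$ whenever $y_i>y_j$, then $g^T\dot x\ge0$.
\end{lemma}
\begin{pf}
Since $y_j-y_i=\int_\R(1_{j\in S_\mu}-1_{i\in S_\mu})\,d\mu$,
\[
g^T\dot x=\int_\R\Big(\sum_{i\notin S_\mu,\,j\in S_\mu}g_i\alpha_{ij}-\sum_{i\in S_\mu,\,j\notin S_\mu}g_i\alpha_{ij}\Big)d\mu .
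\]
Only nonempty proper sets $S_\mu$ contribute. In (a), let $m=\min_{S_\mu}g_i$. The integrand is at most $mB_\mu/\kappa-mA_\mu$, and $B_\mu\le KA_\mu$. In (b), let $m=\max_{S_\mu}g_i$. The integrand is at least $KmB_\mu-mA_\mu\ge0$.
\end{pf}

We now construct a function whose gradient can serve as $g$. Fix $n\in\{N-1,N-2\}$. The first choice works at all states, and the second will give the optimal constant. To each distinct level $v$ assign the jump
\[
J(v)=\begin{cases}
\min\{n,\ \#\{i:u_i>v\}\},& v\in\{u_1,\dots,u_N\},\\
\min\{n,\ \#\{i:l_i<v\}\},& v\in\{l_1,\dots,l_N\}.
\end{cases}
\]
The two cases are disjoint because $l<u$. Let $h(\mu)=\sum_{v<\mu}J(v)$ and $h_+(\mu)=\sum_{v\le\mu}J(v)$, where the sums run over distinct levels. Given $x$, choose ranks $r_1,\dots,r_N$, that is, a permutation of $\mathcal V$ with $y_i=y_{(r_i)}$. Define the exponents
\[
\nu_i=\begin{cases}
h(u_i)+N-1,& x_i\ge u_i,\\
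h(y_i)+N-r_i,& l_i<x_i<u_i,\\
h_+(l_i),& x_i\le l_i .
\end{cases}
\]
Distinct upper levels $v$ give distinct values of $\#\{i:u_i>v\}$ in $\{0,\dots,N-1\}$, and likewise for lower levels. Hence all the numbers $\nu_i$ and $h(\mu)+N-k$, $1\le k\le N$, lie in $[0,\gamma]$, where
\begin{align}\label{gamma}
\gamma=N-1+2\sum_{k=0}^{N-1}\min\{n,k\}=\begin{cases}N^2-1,&n=N-1,\\ N^2-3,&n=N-2.\end{cases}
\end{align}

\begin{lemma}\label{lem_exp}
Suppose that $n=N-1$, or that $n=N-2$ and $\min_kx_k<u<\max_kx_k$. Then $y_i>y_j$ implies $\nu_i\ge\nu_j+1$.
\end{lemma}
\begin{pf}
We have $r_i<r_j$ and $h(y_i)\ge h_+(y_j)$. There are three cases.

1) $x_i>l_i$ and $x_j<u_j$. By definition,
\[
\nu_i\ge h(y_i)+N-r_i\ge h_+(y_j)+N-r_j+1\ge\nu_j+1 .
\]

2) $x_j\ge u_j$. Every agent $k$ with $y_k>y_j=u_j$ has $u_k>u_j$. There are at most $n$ such agents: $j$ is not one of them, and when $n=N-2$ neither is an agent with $x_k<u$. Hence $r_i\le J(u_j)$. Since $y_i>u$, we have $x_i>l_i$, and
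\[
\nu_i\ge h(u_j)+J(u_j)+N-r_i\ge h(u_j)+N=\nu_j+1 .
\]

3) $x_i\le l_i$. Every agent $k$ with $y_k<y_i=l_i$ has $l_k<l_i$. There are at most $n$ such agents: $i$ is not one of them, and when $n=N-2$ neither is an agent with $x_k>u$. Hence $N-r_j+1\le J(l_i)$. Since $y_j<l$, we have $x_j<u_j$, and
\[
\nu_j\le h_+(y_j)+N-r_j\le h(l_i)+J(l_i)-1=\nu_i-1 .
\]
\end{pf}

Let $\kappa>0$ and $\lambda\in[l,u]$. Let $\psi$ be either the constant $1$ or the indicator of $(\lambda,\infty)$. The potential is
\begin{align}\label{W}
W(x)=\sum_{k=1}^N\kappa^{N-k}\int_\lambda^{y_{(k)}}\psi(\mu)\kappa^{h(\mu)}d\mu+\sum_{i=1}^N\psi(y_i)\kappa^{\nu_i}(x_i-y_i).
\end{align}

\begin{lemma}\label{lem_W}
The function $W$ is Lipschitz and has the following properties.

(a) Along every solution, $\dot W=\sum_i\psi(y_i)\kappa^{\nu_i}\dot x_i$ almost everywhere.

(b) $W(x)=\sum_i\psi(y_i)w_i(x_i-\lambda)$ for some numbers $w_i$, depending on $x$, that lie between $1$ and $\kappa^\gamma$.
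\end{lemma}
\begin{pf}
The $i$th term of the second sum in \eqref{W} is a linear combination of $(x_i-u_i)^+$ and $(l_i-x_i)^+$ with constant coefficients. Each term of the first sum is a continuous piecewise linear function of $y_{(k)}$. So $W$ is Lipschitz.

At almost every time at which $y_{(k)}$ equals a break point of that function, both $y_{(k)}$ and the corresponding term have derivative zero. By \eqref{ties}, the first sum therefore has derivative $\sum_i\psi(y_i)\kappa^{h(y_i)+N-r_i}\dot y_i$ almost everywhere. If $l_i<x_i<u_i$, the $i$th term of this expression is the term claimed in (a), and the second sum contributes nothing. If $x_i\notin[l_i,u_i]$, then $\dot y_i=0$ and the second sum contributes the claimed term. At almost every time with $x_i\in\{l_i,u_i\}$, both contributions and $\dot x_i$ vanish. This proves (a).

For (b), write $x_i-\lambda=(y_i-\lambda)+(x_i-y_i)$. The two parts never have opposite signs, because $\lambda\in[l_i,u_i]$. If $\psi(y_i)=0$, agent $i$ contributes nothing to \eqref{W}. Otherwise \eqref{gamma} shows that each part enters with a factor between $1$ and $\kappa^\gamma$.
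\end{pf}

The potential bounds all future interaction. Define
\[
F(t)=\sum_{i,j}\alpha_{ij}(t)|y_i(t)-y_j(t)|,\qquad C=7N^2K^{N^2},
\]
and note that $\|\dot x\|_1\le F$.

\begin{lemma}\label{lem_flow}
For every $\lambda\in[l,u]$ and $t\ge t_0$,
\[
\int_t^\infty F(\tau)\,d\tau\le C\sum_{i:\,y_i(t)\ne\lambda}|x_i(t)-\lambda| .
\]
\end{lemma}
\begin{pf}
We have $F=F_++F_-$, where $F_+=\int_\lambda^\infty(A_\mu+B_\mu)d\mu$ and $F_-=\int_{-\infty}^\lambda(A_\mu+B_\mu)d\mu$. In \eqref{W}, take $n=N-1$, $\kappa=K(1+N^{-2})$, and the indicator for $\psi$. Since $\psi$ is nondecreasing, Lemma~\ref{lem_exp} shows that $g_i=\psi(y_i)\kappa^{\nu_i}$ satisfies the hypothesis of Lemma~\ref{lem_cut}(a). Also $g_i\ge1$ for $i\in S_\mu$ and $\mu\ge\lambda$. Hence
\[
\dot W\le-\frac1{N^2+1}\int_\lambda^\infty A_\mu\,d\mu\le-\frac{F_+}{(N^2+1)(1+K)} .
\]
By Lemma~\ref{lem_W}(b), $0\le W\le eK^{N^2-1}\sum_{i:\,y_i>\lambda}(x_i-\lambda)$. Since $e(N^2+1)(1+K)\le7N^2K$, integration gives
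\[
\int_t^\infty F_+\,d\tau\le C\sum_{i:\,y_i(t)>\lambda}(x_i(t)-\lambda).
\]
Reflection gives the corresponding bound for $F_-$.
\end{pf}

\begin{theorem}\label{th_conv}
Suppose $\mathcal G\in\GK$. Then every solution of \eqref{sys} has a limit $x^*$, and all outputs tend to a common value $c\in[l,u]$. Exactly one of the following holds: consensus is achieved, $x^*\in\Omega^+$, or $x^*\in\Omega^-$.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem_flow}, $\dot x$ is integrable, so $x^*$ exists. If the limit outputs differed across an edge of the integral graph, $F$ would not be integrable. They therefore share a value $c$, which belongs to every $[l_i,u_i]$. If $l<c<u$, then $x^*=c\one$. If $c=u$, then $x^*\ge u\one$. If $c=l$, then $x^*\le l\one$.
\end{pf}

\begin{remark}\label{rem_def}
Suppose $\mathcal G\in\GK$ and $x^*=a\one$ with $a>u$. The limit outputs agree, so $u_i=u$ for all $i$. The vector field then vanishes near $x^*$. The solution is eventually constant, and by uniqueness it is constant for all times. The case $a<l$ is symmetric. Thus Definition~\ref{def_cons} agrees with that of \cite{LA}, where initial agreement is excluded by assumption.
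\end{remark}

\section{Time-varying Directed Graph}\label{sec_tv}

\subsection{Homogeneous Agents}

For $\theta>0$, define the ordered weighted average
\[
m_\theta(x)=\frac{\sum_{k=1}^N\theta^{-k}x_{(k)}}{\sum_{k=1}^N\theta^{-k}} .
\]
Then $m_{1/K}\le m_1\le m_K$, and $m_1$ is the ordinary average.

\begin{theorem}\label{th_homo}
Suppose the agents are homogeneous. Consensus is achieved for every $\mathcal G\in\GK$ if and only if
\begin{align}\label{homo_cond}
l\le m_{1/K}(x^0)\quad\text{and}\quad m_K(x^0)\le u .
\end{align}
Moreover, the set of decision values attained as $\mathcal G$ ranges over $\GK$ is exactly $[m_{1/K}(x^0),m_K(x^0)]\cap[l,u]$.
\end{theorem}
\begin{pf}
(Necessity) Number the agents so that $x^0_1\ge\dots\ge x^0_N$, and use $\Pi_\theta(1,\dots,N)$. By \eqref{path}, this graph conserves a positively weighted average whose value is $m_\theta(x^0)$. By Theorem~\ref{th_conv}, consensus occurs exactly when $m_\theta(x^0)\in[l,u]$, and this number is then the decision value. The choices $\theta=K^{\pm1}$ give \eqref{homo_cond}. Letting $\theta$ run through $[1/K,K]$ attains all the stated decision values.

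(Sufficiency) For homogeneous agents, $y_i>y_j$ implies $x_i>x_j$. Apply Lemma~\ref{lem_cut} with $g_i=K^{\mp k}$, where $k$ is the rank of $x_i$. With \eqref{ties}, it shows that $m_K(x(t))$ is nonincreasing and $m_{1/K}(x(t))$ is nondecreasing. Since $m_K>u$ on $\Omega^+$ and $m_{1/K}<l$ on $\Omega^-$, condition \eqref{homo_cond} excludes both failures in Theorem~\ref{th_conv}. The same monotonicity places every decision value in $[m_{1/K}(x^0),m_K(x^0)]$.
\end{pf}

\subsection{Heterogeneous Agents}

For unequal intervals, \eqref{homo_cond} is no longer sufficient, as Section~\ref{sec_ex} shows. We compare instead the excess above a value $\lambda$ with the deficit below it:
\[
E_\lambda(x)=\sum_i(x_i-\lambda)^+,\qquad D_\lambda(x)=\sum_i(\lambda-x_i)^+ .
\]
For $\rho>0$, let
\[
\mathcal D(\rho)=\{x\in\R^N: E_u(x)\le\rho D_u(x),\ \ D_l(x)\le\rho E_l(x)\}.
\]
Since $E_\lambda-D_\lambda=\sum_ix_i-N\lambda$, the set $\mathcal D(1)$ consists of the states whose average lies in $[l,u]$. The following is the main result.

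\begin{theorem}\label{th_main}
Suppose $\mathcal G\in\GK$, and let $\Gamma=K^{N^2-3}$. Evaluate $E_\lambda$ and $D_\lambda$ at $x^0$.

(a) If $\Gamma E_u\le D_u$, then $x^*\notin\Omega^+$. If $\Gamma D_l\le E_l$, then $x^*\notin\Omega^-$.

(b) If $E_u>\Gamma D_u$, then $x^*\in\Omega^+$. If $D_l>\Gamma E_l$, then $x^*\in\Omega^-$.

\noindent Consequently,
\begin{align}\label{sandwich}
\mathcal D(1/\Gamma)\subseteq\mathcal X(t_0)\subseteq\mathcal D(\Gamma).
\end{align}
For $K=1$, consensus is achieved if and only if $l\le\frac1N\sum_ix_i^0\le u$.
\end{theorem}
\begin{pf}
By reflection, it suffices to prove the statements about $\Omega^+$. Write $W_{\kappa,n}$ for \eqref{W} with $\lambda=u$ and $\psi=1$. By Lemma~\ref{lem_W}(b), each $W_{\kappa,n}$ is positive on $\Omega^+$ and nonpositive on $Z:=\{x:x\le u\one\}$. By Lemmas~\ref{lem_cut}--\ref{lem_W}, $W_{K,n}$ is nonincreasing and $W_{1/K,n}$ is nondecreasing while the hypothesis of Lemma~\ref{lem_exp} holds. For $n=N-1$ it always holds.

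Theorem~\ref{th_conv} gives $x^*\in Z\cup\Omega^+$. If the solution visits $Z$, then $W_{K,N-1}(x^*)\le0$, so $x^*\in Z$. If it visits $\Omega^+$, then $W_{1/K,N-1}(x^*)>0$, so $x^*\in\Omega^+$.

Let $T$ be the first time at which the solution belongs to the closed set $Z\cup\Omega^+$. If there is none, put $T=\infty$ and $x(T)=x^*$. By the preceding paragraph, $x^*\in\Omega^+$ if and only if $x(T)\in\Omega^+$. On $[t_0,T)$ we have $\min_kx_k<u<\max_kx_k$, so Lemma~\ref{lem_exp} applies there with $n=N-2$. For this choice, $K^\gamma=\Gamma$.

(a) If $\Gamma E_u\le D_u$, Lemma~\ref{lem_W}(b) gives
\[
W_{K,N-2}(x(T))\le W_{K,N-2}(x^0)\le\Gamma E_u-D_u\le0 .
\]
Hence $x(T)\notin\Omega^+$.

(b) If $E_u>\Gamma D_u$, it gives
\[
W_{1/K,N-2}(x(T))\ge W_{1/K,N-2}(x^0)\ge E_u/\Gamma-D_u>0 .
\]
Hence $x(T)\notin Z$, and so $x(T)\in\Omega^+$.

The inclusions \eqref{sandwich} now follow from Theorem~\ref{th_conv}.
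\end{pf}

The weights in $m_K$ span only a factor $K^{N-1}$. The next theorem, proved in the Appendix, shows that unequal intervals do force the quadratic exponent.

\begin{theorem}\label{th_sharp}
Let $N\ge2$, $K>1$ and $0<\Gamma'<K^{N^2-3}$. There are intervals $[l_i,u_i]$ for which each of the following occurs for some $\mathcal G\in\GK$ and some $x^0$:

(a) $\Gamma'E_u(x^0)\le D_u(x^0)$, but $x^*\in\Omega^+$;

(b) $E_u(x^0)>\Gamma'D_u(x^0)$, but consensus is achieved.

\noindent If $\Gamma'<K^{(N-1)^2}$, the intervals can be taken of the form $[-s_i,s_i]$.
\end{theorem}

By this theorem and reflection, $\Gamma$ is optimal in each of the four implications of Theorem~\ref{th_main}, and in the right inclusion of \eqref{sandwich}. We do not claim optimality in the left inclusion, where two hypotheses are imposed together.

\subsection{The Domain of a Given Graph}

For an individual graph, the domain of attraction is a layer that separates the two kinds of failure.

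\begin{theorem}\label{th_layer}
Suppose $\mathcal G\in\GK$. The map $x^0\mapsto x^*$ is continuous and order preserving. For every $z\in\R^N$ there are finite numbers $\tau_-<\tau_+$ such that $z+\tau\one\in\mathcal X(t_0)$ exactly when $\tau_-\le\tau\le\tau_+$. The limit lies in $\Omega^+$ for $\tau>\tau_+$ and in $\Omega^-$ for $\tau<\tau_-$.
\end{theorem}
\begin{pf}
The difference $\xi$ of two solutions satisfies $\dot\xi=-L(t)\Theta(t)\xi$, where $\Theta$ is diagonal and measurable with entries in $[0,1]$. The matrix $-L\Theta$ has nonnegative off-diagonal entries, so order is preserved.

Let $x^*$ be a limit with common output $c$. If $x_i^*\ne c$, then $\sat_i$ equals $c$ near $x_i^*$. Apply Lemma~\ref{lem_flow} with $\lambda=c$. It shows that a solution passing through a point $x'$ close to $x^*$ has its limit within $(1+C)\|x'-x^*\|_1$ of $x^*$. Continuous dependence on finite time intervals now gives continuity of the limit map.

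The average of the limit reached from $z+\tau\one$ is therefore continuous and nondecreasing in $\tau$. By Theorem~\ref{th_conv}, it is below $l$, in $[l,u]$, or above $u$ according as the outcome is $\Omega^-$, consensus, or $\Omega^+$. By Theorem~\ref{th_main}(b), the first outcome occurs for very negative $\tau$ and the last for large $\tau$. The claim follows.
\end{pf}

We next determine when this layer is described by a fixed weighted average, as in \cite{LA}.

\begin{theorem}\label{th_slab}
Let $\mathcal G$ be any time-varying digraph, and let $p$ be a positive vector with $\sum_ip_i=1$. Then
\begin{align}\label{slab}
\mathcal X(t_0)=\{x:l\le p^Tx\le u\}\quad\text{for every }t_0\ge0
\end{align}
if and only if $p^TL(t)=0$ almost everywhere and the integral graph is strongly connected.
\end{theorem}
\begin{pf}
(Necessity) The flow from $t_0$ to $t$ is a homeomorphism of $\R^N$ that maps $\mathcal X(t_0)$ onto $\mathcal X(t)$. Under \eqref{slab} it preserves the boundary of this set. By continuity in $t$, it preserves the hyperplane $p^Tx=u$. Differentiating at a Lebesgue point $t_0$ of $L$ gives $p^TL(t_0)y=0$ for the output $y$ of every point of that hyperplane.

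Choose $j$ with $u_j=u$, put $\varepsilon=u-l$, and let $\mathbf e_i$ be the unit vectors. For $i\ne j$, the point $u\one-\varepsilon\mathbf e_i+\varepsilon(p_i/p_j)\mathbf e_j$ lies on the hyperplane and has output $u\one-\varepsilon\mathbf e_i$. Since $L\one=0$, we get $p^TL(t_0)\mathbf e_i=0$ for $i\ne j$, and then also for $i=j$.

Thus $b_{ij}=p_i\alpha_{ij}$ satisfies $\sum_jb_{ij}=\sum_jb_{ji}$, and the graph is cut-balanced. Suppose its integral graph is not strongly connected. Then some nonempty proper set $S$ has $\alpha(S,S^c)$ integrable on $[0,\infty)$, and so is $\alpha(S^c,S)$. We have
\[
\frac d{dt}\sum_{i\in S}p_ix_i=\sum_{i\in S,\,j\notin S}(b_{ij}y_j-b_{ji}y_i).
\]
The outputs are bounded by the levels. Hence the total change of $\sum_{i\in S}p_ix_i$ after $t_0$ tends to zero as $t_0\to\infty$, uniformly in $x^0$. Now start with $x_i^0=u$ on $S$ and $x^0_i=l$ off $S$. By \eqref{slab}, the states tend to $p^Tx^0<u$. The sum then changes by a nonzero amount independent of $t_0$, a contradiction.

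(Sufficiency) The graph belongs to $\GK$ for $K=\max_ip_i/\min_ip_i$, and $p^Tx$ is conserved. Since $p^Tx>u$ on $\Omega^+$ and $p^Tx<l$ on $\Omega^-$, Theorem~\ref{th_conv} gives \eqref{slab}.
\end{pf}

\section{Extensions}\label{sec_ext}

\subsection{Speed of convergence}

A graph in $\GK$ may be idle for arbitrarily long periods. We therefore measure time by accumulated cut weight, as Martin and Girard \cite{MG} do for linear consensus. Choose $t_0<t_1<\cdots$ so that
\begin{align}\label{epoch}
\int_{t_k}^{t_{k+1}}\alpha(S,S^c)\,dt\ge1\quad\text{for all $k$ and all nonempty proper }S\subset\mathcal V .
\end{align}
Such times exist because the integral graph is strongly connected. Let $\delta>0$ be the least distance between two distinct levels.

\begin{theorem}\label{th_rate}
Suppose $\mathcal G\in\GK$, and let $k_0=\lceil 2NC\|x^0-u\one\|_1/\delta\rceil$. For all $k\ge k_0$ and $t\ge t_k$,
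\[
\|x(t)-x^*\|_1\le NC\delta\Big(1-\frac1{2N^2C}\Big)^{k-k_0}.
\]
\end{theorem}
\begin{pf}
Put $R_k=\int_{t_k}^\infty F\,dt$, so that $\|x(t)-x^*\|_1\le R_k$ for $t\ge t_k$. Let $f=R_k-R_{k+1}$. Let $I=[\min_iy_i(t_k),\max_iy_i(t_k)]$, and let $\omega$ be its length.

Step 1. We show that $f\ge\omega/(2N)$. Assume $\omega>0$. Some nonempty proper set $S$ satisfies $y_i(t_k)-y_j(t_k)\ge\omega/N$ for $i\in S$, $j\notin S$. On $[t_k,t_{k+1}]$ we have $\|y(t)-y(t_k)\|_1\le f$, so these differences remain at least $\omega/N-f$. If $f<\omega/N$, then \eqref{epoch} gives $f\ge\omega/N-f$. In either case the claim holds.

Step 2. We show that $\omega<\delta$ implies $R_k\le NC\omega$. Since $\min_iy_i\le u$ and $\max_iy_i\ge l$, the interval $I$ meets $[l,u]$. It contains at most one level. That level must be $l$ or $u$, since $I$ cannot reach any other level without containing one of these. Let $\lambda$ be that level, or any point of $I\cap[l,u]$ if there is none. An agent with $y_i(t_k)\ne\lambda$ is unsaturated, so $|x_i(t_k)-\lambda|\le\omega$. Lemma~\ref{lem_flow} gives the claim.

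The two steps yield
\[
R_{k+1}\le R_k-\frac1{2N}\min\Big\{\delta,\frac{R_k}{NC}\Big\}.
\]
By Lemma~\ref{lem_flow}, $R_0\le C\|x^0-u\one\|_1$. While $R_k>NC\delta$, each step removes at least $\delta/(2N)$, so $R_{k_0}\le NC\delta$. Each later step multiplies $R_k$ by at most $1-1/(2N^2C)$.
\end{pf}

If \eqref{epoch} holds with equally spaced times, convergence is exponential in $t$. The exponent obtained is the same inside, outside and on the boundary of $\mathcal X(t_0)$.

\subsection{Multi-dimensional agents}

Now let $x_i\in\R^d$ in \eqref{intro_sys}, and let $y_i=P_i(x_i)$ be the Euclidean projection of $x_i$ onto a closed convex set $Q_i$. A ball, for example, models a sensor that preserves direction and limits magnitude. The Lyapunov function below is a vector form of the integral function in \cite{LA}. Distributed Dykstra algorithms \cite{Pang} compute the same limit by a different, discrete iteration.

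\begin{theorem}\label{th_vec}
Suppose $Q=\bigcap_iQ_i$ has nonempty interior and the integral graph is strongly connected. Suppose $p^TL(t)=0$ almost everywhere for a positive vector $p$ with $\sum_ip_i=1$, and put $\bar x=\sum_ip_ix_i(t_0)$. Then every output converges to the projection of $\bar x$ onto $Q$. The states converge to a common point of $Q$ if and only if $\bar x\in Q$.
\end{theorem}
\begin{pf}
The sum $\sum_ip_ix_i$ is conserved. The weights $b_{ij}=p_i\alpha_{ij}$ are balanced, so for any vectors $z_i$,
\begin{align}\label{bal}
\sum_{i,j}b_{ij}\langle z_i,z_j-z_i\rangle=-\tfrac12\sum_{i,j}b_{ij}|z_i-z_j|^2 .
\end{align}
For $c\in Q_i$, define
\[
\phi_i(x_i,c)=\tfrac12|x_i-c|^2-\tfrac12|x_i-y_i|^2=\tfrac12|y_i-c|^2+\langle x_i-y_i,y_i-c\rangle .
\]
This function is continuously differentiable in $x_i$, with gradient $y_i-c$. The projection satisfies $\langle x_i-y_i,w-y_i\rangle\le0$ for all $w\in Q_i$, so $\phi_i\ge\frac12|y_i-c|^2$. Fix a closed ball in $Q$ with center $c_0$ and radius $\rho>0$. Letting $w$ range over it gives
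\begin{align}\label{slater}
\langle x_i-y_i,y_i-c_0\rangle\ge\rho|x_i-y_i| .
\end{align}

Step 1 (boundedness). Let $V=\sum_ip_i\phi_i(x_i,c_0)$ and $H=\sum_{i,j}b_{ij}|y_i-y_j|^2$. By \eqref{bal}, $\dot V=-H/2$. So $H$ is integrable, and by \eqref{slater} the states are bounded.

Step 2 (convergence of the outputs). Let $(\xi_i)$ be a limit point of the states, and put $\eta_i=P_i(\xi_i)$ and $z_i=y_i-\eta_i$. The function $U=\sum_ip_i\phi_i(x_i,\eta_i)$ satisfies $U\ge\frac12\sum_ip_i|z_i|^2$ and $\liminf_{t\to\infty}U=0$. By \eqref{bal},
\[
\dot U=\sum_{i,j}b_{ij}\langle z_i,\,z_j-z_i+\eta_j-\eta_i\rangle\le\sum_{i,j}b_{ij}|z_i|\,|\eta_i-\eta_j| .
\]
Choose $\varepsilon>0$ with $|\eta_i-\eta_j|\ge4\varepsilon$ whenever $\eta_i\ne\eta_j$, and put $U_0=\frac12\varepsilon^2\min_ip_i$. If $U\le U_0$, then all $|z_i|\le\varepsilon$. For $\eta_i\ne\eta_j$ it follows that
\[
|z_i|\,|\eta_i-\eta_j|\le\tfrac14|\eta_i-\eta_j|^2\le|y_i-y_j|^2 .
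\]
Thus $\dot U\le H$ while $U\le U_0$. Given $\beta\in(0,U_0)$, choose $\tau$ with $U(\tau)+\int_\tau^\infty H\,dt<\beta$. Then $U$ cannot reach $\beta$ after $\tau$. Hence $U\to0$ and $y_i\to\eta_i$. Since $H$ is integrable and the integral graph is strongly connected, all $\eta_i$ equal one point $\eta\in Q$.

Step 3 (the limit). Every limit point of the states satisfies $P_i(\xi_i)=\eta$ and $\sum_ip_i\xi_i=\bar x$. For $w\in Q$,
\[
\langle\bar x-\eta,w-\eta\rangle=\sum_ip_i\langle\xi_i-\eta,w-\eta\rangle\le0,
\]
so $\eta$ is the projection of $\bar x$ onto $Q$. If $\bar x\in Q$, then $\eta=\bar x$, and \eqref{slater} gives
\[
0=\sum_ip_i\langle\xi_i-\eta,\eta-c_0\rangle\ge\rho\sum_ip_i|\xi_i-\eta| .
\]
All states then converge to $\bar x$. Conversely, a common limit of the states equals $\bar x$ by conservation.
\end{pf}

\section{Examples}\label{sec_ex}

\subsection{A single switch destroys consensus}

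Let $N=3$ and $K=2$. Take the intervals $[-s_i,s_i]$ with $s=(2,1,1)$, and $x^0=(1.2,1,0)$. Then $m_{1/2}(x^0)=3.2/7$ and $m_2(x^0)=6.8/7$, so \eqref{homo_cond} holds.

Every fixed graph in $\mathbb G_2$ achieves consensus from $x^0$. Indeed, let $p$ be the normalized positive left null vector of its Laplacian. Theorem~\ref{th_homo}, applied with the common interval $[-2,2]$, places $p^Tx^0$ in $[3.2/7,6.8/7]$. Theorem~\ref{th_slab} then applies to the original intervals.

Now use $\Pi_2(1,2)$ on $[0,\ln4)$. The solution is $x_1=1+0.2e^{-t}$, $x_2=1.4-0.4e^{-t}$, $x_3=0$. It reaches $(1.05,1.3,0)$, so $x_2$ has risen above every initial state. Switch permanently to $\Pi_2(2,1,3)$. The conserved average is $(4x_2+2x_1+x_3)/7=7.3/7>1$, and consensus fails.

\subsection{Divergence without cut balance}

Let $s=(1,2)$, $\alpha_{12}=e^t$, $\alpha_{21}=1$ and $x(0)=(1,2)$. The graph is strongly connected at all times, and the unsaturated algorithm reaches consensus. The saturated solution is $x_1=1+t$, $x_2=1+e^{-t}$. Cut balance therefore cannot simply be omitted from Theorem~\ref{th_conv}.

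\section{Conclusions and Future Work}\label{sec_con}

We have extended the analysis of consensus under output saturations to cut-balanced time-varying digraphs with a strongly connected integral graph. Monotone potentials take the place of the conserved average. They give exact conditions over this class for homogeneous agents, one-sided tests with the optimal constant $K^{N^2-3}$ for arbitrary intervals, and a convergence rate. When a positively weighted average is conserved, the exact criterion also holds for convex saturation sets with a common interior point.

Three questions remain open here.
1) For heterogeneous agents and $K>1$, we have no closed formula for the set of states that achieve consensus on every graph in $\GK$.
2) For symmetric intervals and $N\ge3$, the optimal exponent is located only between $(N-1)^2$ and $N^2-3$.
3) Our proofs use cut balance at almost every instant. Balance over time windows, which is known for linear agents \cite{MH}, is not covered.

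\appendix
\section*{Proof of Theorem \ref{th_sharp}}

All upper levels will lie in $[1,2]$ and all lower levels in $[-2,-1]$. Initially one agent has state $aM$, another has state $-M$, and the rest are at $0$. Here $a>0$ is fixed and $M$ is large. Then
\begin{align}\label{init}
E_u(x^0)=aM+O(1),\qquad D_u(x^0)=M+O(1),
\end{align}
where $O(1)$ denotes a term bounded independently of $M$. Call an agent \emph{idle} if its state is in $[-3,3]$. Fix $\theta\in\{K,1/K\}$. We pass the two large values from agent to agent, rescaling them each time, and let them meet only at the end.

Step 1 (one transfer). Suppose $x_{i_0}=X$ is large and positive, the agents $i_1,\dots,i_m$ are idle, and $u_{i_m}<u_{i_k}$ for all $k<m$. Run $\Pi_\theta(i_0,\dots,i_m)$. By Theorem~\ref{th_conv}, applied to these $m+1$ agents, their outputs tend to a common value $c\le u_{i_m}$. If $c<u_{i_m}$, all their limit states would be below $2$, which contradicts \eqref{path} for large $X$. So $c=u_{i_m}$.

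This value is interior to the intervals of $i_0,\dots,i_{m-1}$. Their states therefore tend to $c$, and after a finite time they are all idle. Stop at that time. By \eqref{path},
\[
x_{i_m}=\theta^mX+O(1).
\]
Similarly, suppose $x_{i_0}=-X$, the other agents of the path are idle, and $l_{i_m}>l_{i_k}$ for all $k<m$. By reflection, $\Pi_{1/\theta}(i_0,\dots,i_m)$ produces $x_{i_m}=-\theta^{-m}X+O(1)$ and leaves the others idle.

Step 2 (the schedule for general intervals). Choose $u_1>\dots>u_N$ and $l_{b_1}<\dots<l_{b_N}$, where $(b_1,\dots,b_N)=(N,1,\dots,N-1)$. Start the positive value at agent $1$ and the negative value at agent $N$. For $N=2$, make no transfer. For $N\ge3$, make the following transfers in order, omitting empty lists of intermediate agents.
\begin{enumerate}
\item For $k=1,\dots,N-2$, move the positive value along $(k,1,\dots,k-1,k+1)$. It ends at agent $N-1$.
\item For $k=1,\dots,N-2$, move the negative value along $(b_k,b_1,\dots,b_{k-1},b_{k+1})$. It ends at agent $N-2$.
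\item Move the positive value along $(N-1,1,\dots,N-3,N)$.
\item Move the negative value along $(N-2,1,\dots,N-3,N-1)$.
\end{enumerate}
Each path avoids the agent that holds the other large value, and its last agent has the level required in Step 1. Each value crosses
\[
q=\binom{N-1}2+N-2
\]
edges in total, and $2q+N-1=N^2-3$. This also holds for $N=2$, where $q=0$.

Step 3 (the schedule for symmetric intervals). Choose $s_1>\dots>s_N$. Start the positive value at agent $1$ and the negative value at agent $2$. For $k=2,\dots,N-1$, move the negative value along $(k,2,\dots,k-1,k+1)$. It ends at agent $N$. Then move the positive value as in item 1 of Step 2. Now each value crosses $q=\binom{N-1}2$ edges, and $2q+N-1=(N-1)^2$.

Step 4 (the final graph). After either schedule, the two large values are $\theta^qaM+O(1)$ and $-\theta^{-q}M+O(1)$, and the other agents are idle. Switch permanently to a path $\Pi_\vartheta$ through all agents, from the positive value to the negative one, with $\vartheta\in[1/K,K]$. The resulting time-varying graph belongs to $\GK$. By \eqref{path}, the weighted average conserved in this last phase is
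\begin{align}\label{final}
\frac{\theta^q}{\sum_{k=0}^{N-1}\vartheta^{-k}}\,\big(a-\theta^{-2q}\vartheta^{1-N}\big)M+O(1).
\end{align}
Put $\Gamma_0=K^{2q+N-1}$. By hypothesis, $\Gamma'<\Gamma_0$ for the schedule in question.

For (a), take $\theta=\vartheta=K$ and $1/\Gamma_0<a<1/\Gamma'$. For large $M$, \eqref{init} gives $\Gamma'E_u\le D_u$, while \eqref{final} exceeds $u$. By Theorem~\ref{th_conv}, $x^*\in\Omega^+$.

For (b), take $\theta=1/K$ and $\max\{\Gamma',K^{2q}\}<a<\Gamma_0$. For large $M$, \eqref{init} gives $E_u>\Gamma'D_u$. The average \eqref{final} is then negative for $\vartheta=1/K$ and positive for $\vartheta=1$. The state at the last switch does not depend on $\vartheta$, so the average is continuous in $\vartheta$ and vanishes for some $\vartheta\in(1/K,1)$. For that choice, Theorem~\ref{th_conv} gives consensus at $0$. \hfill\rule[-1pt]{5pt}{5pt}

\begin{thebibliography}{10}

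\bibitem{OM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp. 1520--1533, 2004.

\bibitem{LA} Y.-H. Lim and H.-S. Ahn, ``Consensus with output saturations,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~10, pp. 5388--5395, 2017. We refer to the version arXiv:1606.05980.

\bibitem{WS} Q.~Wang and C.~Sun, ``Conditions for consensus in directed networks of agents with heterogeneous output saturation,'' \emph{IET Control Theory Appl.}, vol.~10, no.~16, pp. 2119--2127, 2016.

\bibitem{Yi} X.~Yi, S.~Zhang, T.~Yang, J.~Wu, and K.~H. Johansson, ``Event-triggered control for consensus of multi-agent systems with nonlinear output and directed topologies,'' arXiv:1904.07022, 2019.

\bibitem{Fon} A.~Fontan, G.~Shi, X.~Hu, and C.~Altafini, ``Interval consensus for multiagent networks,'' arXiv:1802.01054, 2018.

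\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp. 214--218, 2013. Numbering follows the extended version, arXiv:1102.2361.

\bibitem{Cao} L.~Cao, Y.~Zheng, and Q.~Zhou, ``A necessary and sufficient condition for consensus of continuous-time agents over undirected time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, pp. 1915--1920, 2011.

\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, pp. 2568--2584, 2013.

\bibitem{Pang} C.~H.~J. Pang, ``Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting,'' arXiv:1804.11223, 2018.

\bibitem{MH} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' arXiv:1409.8332, 2014.

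\end{thebibliography}

\end{document}
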